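\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}

\title{When Cutoffs Are Prices:\\ Preference Learning with Many Schools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rationally inattentive students choose among groups of ex-ante identical schools, with i.i.d.\ preference shocks and a single hidden lottery. We study the limits of symmetric equilibria as the number of schools per group grows. With normal shocks, the cutoffs of the Deferred-Acceptance (DA) mechanism are prices: a student ranks groups by prior value minus a multiple of the rejection probability. These cutoffs are unique, and as a common information cost vanishes, the assignment to groups becomes utilitarian-efficient. When students are ex-ante identical, a third-derivative condition on the shocks, which the normal and Gumbel distributions satisfy, makes DA weakly worse, net of information costs, than the Boston mechanism and every other mechanism that deducts priority by list position. With uniform shocks, DA can be strictly better than Boston, but only if there are at least four quality tiers.
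\end{abstract}

\section{Introduction}

Since \citet{AS}, much of the theory of school choice has compared two mechanisms. The Boston mechanism gives a student priority at the schools she lists early, so she must weigh a school's appeal against her chance of admission. The Deferred-Acceptance (DA) mechanism spares her this calculation. As a result, DA cannot tell a student who strongly prefers a popular school from one who barely prefers it \citep{ACY}.

\citet{Lee} points out that admission chances return when preferences must be learned, because a family has little reason to investigate a school that will probably reject it. His model has rationally inattentive students and three schools, one of which has a uniformly distributed value. He shows that DA produces more homogeneous reports than Boston and a less efficient allocation.

We ask what a student then pays for listing a selective school under DA. The mechanism charges nothing. But she now has two or more possible destinations and must find a good match for each, although she will attend only one. We compute this implicit charge and study its consequences in equilibrium.

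Our market has $K$ groups of $N$ schools. A student knows her prior value $v_k$ for each group $k$. Her fit with each school is an i.i.d.\ shock, about which she can learn flexibly at a cost of $\mu$ per unit of mutual information. One lottery, which she does not observe, breaks all ties. We consider equilibria that treat the schools of a group alike, and we let $N$ grow. In the limit, students behave as if they had an explicit convex utility over admission probabilities (Lemma~\ref{lem:limit}).

First, suppose that shocks are normal with variance $\sigma^2$. If $P_k$ is the probability of rejection by group $k$ under DA, then a student ranks the groups by
\[
v_k-\frac{\sigma^2}{\mu}P_k .
\]
She treats the cutoff exactly as a price, even though she reports her interim preferences truthfully. Equilibrium cutoffs are unique for any compactly supported distribution of prior values and costs (Proposition~\ref{prop:price}). The prices also screen preference intensities. As a common $\mu$ falls, the assignment to groups becomes utilitarian-efficient and the implicit charges approach competitive prices, which nobody collects. This holds for DA, Boston, and all other mechanisms that deduct priority by list position (Proposition~\ref{prop:walras}).

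Next, suppose that students are ex-ante identical, as in Lee's model, so that groups are quality tiers. Every mechanism in the class gives a student at least the payoff she could obtain under DA if nobody else learned. If the log moment generating function of the shocks has a nonnegative third derivative on $[0,1/\mu]$, then DA gives exactly this payoff (Proposition~\ref{prop:floor}). DA is then a worst mechanism in the class, for any number of tiers and net of information costs.

Some condition on the shocks is needed. Boston is at least as good as DA for every distribution when there are at most three tiers. With uniform shocks and any $\mu$, however, there is a four-tier market in which every limit equilibrium of DA is strictly better than every limit equilibrium of Boston (Proposition~\ref{prop:reversal}). For high information costs, we identify exactly which distributions always favor Boston (Corollary~\ref{cor:cumulant}).

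We hold $K$ and $\mu$ fixed as $N$ grows, and we vary $\mu$ only afterward. Every school in our model has an uncertain value, so Lee's market is not a special case of ours. We do not treat multiple lotteries, or equilibria in which identical schools have different cutoffs.

\subsection{Related Literature}

The closest paper is \citet{Lee}, whose efficiency comparison is gross of information costs. \citet{ChenHe} let students buy ordinal and then cardinal information, and find that the welfare ranking of Boston and DA depends on the costs. \citet{BC} solve DA with rationally inattentive students when all schools are ex-ante symmetric. \citet{Artemov} and \citet{AP} study the positive externality of learning and the disclosure of priorities, and \citet{ILLL} study how students discover which schools are attainable. To our knowledge, this literature contains neither the index rule nor a welfare ranking under flexible learning for arbitrarily many tiers.

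Cutoffs clear the market in \citet{AL}, but there they determine only which schools a student can attain. Here they also enter her payoff. This connects DA to the assignment market of \citet{SS} and to money burning \citep{HR}. Admission chances affect DA reports for a different reason under loss aversion \citep{DHR,MW}.

Several of our tools have earlier sources. Decisions made before a lottery resolves induce convex preferences over probabilities \citep{Machina}. The logit solution of the learning problem is from \citet{MM}, and its many-alternative limit is the high-temperature calculation of \citet{Derrida}. With one lottery, a list divides the lottery numbers into intervals, as in the portfolio problem of \citet{AliShorrer}. Our lower bound on welfare adapts the idea of imitating the population from \citet{ACY}.

\section{Model}

There is a unit mass of students and $K\geq2$ groups of $N$ schools. Each school in group $k$ has capacity $\lambda_k/N$, where $\lambda_k>0$ and $\sum_k\lambda_k=1$. A student knows her type $\tau=(v,\mu)$. Types have a distribution $F$ with compact support in $\mathbb{R}^K\times(0,\infty)$.

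Her payoff at school $j$ of group $k$ is $u_j=v_k+\theta_j$. The shocks $\theta_j$ are unobserved, nondegenerate, have mean zero, and are i.i.d.\ across schools and students. We assume that
\[
\Lambda(z)\equiv\log\E[e^{z\theta_j}]
\]
is finite on an open interval containing $[0,1/\mu]$ for every $\mu$ in the support. Normal and bounded shocks always satisfy this assumption. Centered Gumbel, exponential, logistic, and Laplace shocks satisfy it when $\mu$ exceeds their scale parameter.

\subsection{Matching mechanisms}

Each student submits a list of all schools and then draws a lottery number $t$ uniformly from $[0,1)$. A \emph{mechanism} is a sequence of deductions $0=d_1\leq d_2\leq\cdots$. It runs deferred acceptance with the score $t-d_m$ at the school that a student lists in position $m$. DA has $d_m=0$, and Boston has $d_m=m-1$. The class also contains the parallel mechanisms of \citet{CK} and the deduction mechanisms of \citet{DPSS}.

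We describe outcomes by cutoffs \citep{AL,AgSo}. If the schools of group $k$ have cutoff $P_k$, then such a school, listed in position $m$, has the \emph{threshold}
\[
c_k(m)\equiv\min\{1,\max\{0,P_k+d_m\}\}.
\]
A student attends the first school on her list whose threshold is at most $t$. Total capacity equals the mass of students, so some group rejects nobody, and we normalize $\min_kP_k=-d_{KN}$. Under DA, $P_k$ is the rejection probability of group $k$. Under Boston, $c_k(m)>0$ implies $c_k(m+1)=1$.

A \emph{ranking} $\rho$ is an ordering of the $K$ groups. It stands for a list that begins with one school from each group, in that order. Let $x(\rho,P)$ be the resulting probability vector over groups. It is continuous in $P$ and depends on $P_k$ only through $\max\{P_k,-d_K\}$.

\begin{lemma}\label{lem:prune}
Fix the cutoffs. Partition the groups into blocks, attach a number $w_B$ to each block $B$, and let $k_B$ be a group with the lowest cutoff in $B$. For every list $\ell$, some ranking assigns the student only to the groups $k_B$ and yields, at every $t$, a value of $w$ at least as high as $\ell$ does.
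\end{lemma}

\begin{proof}
Keep only the schools that $\ell$ yields with positive probability. Their thresholds decrease along the list and end at zero. Delete each of them that is followed by another with a weakly higher $w$. The survivors have strictly decreasing $w$, so they lie in distinct blocks. Replace each survivor by the group $k_B$ of its block, and put these groups in the first positions in the same order. No threshold rises.

If $\ell$ yields $j$ at $t$, then some survivor at or after $j$ has a weakly higher $w$ and a threshold of at most $t$. The new ranking yields its replacement or an earlier entry.
\end{proof}

\subsection{Information acquisition}

A strategy gives the probability of each list $\ell$ conditional on the vector $\theta$. The student maximizes her expected match payoff minus $\mu I(\theta;\ell)$, where $I$ is mutual information. Payoffs and welfare are net of this cost unless we say otherwise.

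A \emph{symmetric equilibrium} consists of one cutoff per group and an optimal strategy for each type, such that every school is filled exactly.\footnote{A Boston school may fill exactly at the end of a round and receive no later applications. Its cutoff then specifies how a deviating applicant is treated. We allow any specification that clears the market.}

\section{Equilibrium Analysis}

Define $G(y)\equiv\mu\Lambda(y/\mu)$, suppressing its dependence on $\mu$, and
\[
U_\tau(x)\equiv\sum_k\big[v_kx_k+G(x_k)\big].
\]
The number $G(y)$ is the net value of searching a large group for one school, when that school will be attended with probability $y$. The search finds an expected fit of $G'(y)$ and costs $\kappa(y)\equiv yG'(y)-G(y)$. We have $G(0)=G'(0)=0$ and $G''>0$, so $G$ is superadditive. Convexity also gives, for all $y\in[0,1]^K$,
\begin{equation}\label{eq:tangent}
U_\tau(x)\geq\sum_k x_k\big[v_k+G'(y_k)\big]-\sum_k\kappa(y_k),\quad\text{with equality if }y=x.
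\end{equation}

A \emph{limit equilibrium} consists of cutoffs $P\in[-d_K,1]^K$ with $\min_kP_k=-d_K$ and a distribution $\nu$ of pairs $(\tau,\rho)$ with marginal $F$, such that almost every $\rho$ maximizes $U_\tau(x(\cdot,P))$ and $\int x(\rho,P)\,d\nu=\lambda$.

\begin{lemma}\label{lem:limit}
Fix a mechanism. A symmetric equilibrium exists for every $N$. Every sequence of symmetric equilibria with $N\to\infty$ has a subsequence along which the truncated cutoffs $\max\{P_k,-d_K\}$, each type's payoff, and the joint distribution of types and group assignment probabilities converge to those of a limit equilibrium. Along it, the aggregate information cost converges to $\int\sum_k\kappa(x_k)\,d\nu$.
\end{lemma}

Omitted proofs are in the Appendix. By Lemma~\ref{lem:limit}, a weak welfare comparison that holds for all limit equilibria holds for all symmetric equilibria up to an error that vanishes as $N$ grows. A strict comparison holds exactly for all large $N$.

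\subsection{Cutoffs as prices}

In this subsection shocks are normal with variance $\sigma^2$. Write $\beta\equiv\sigma^2/\mu$, so that $G(y)=\beta y^2/2$.

Take any ranking in any mechanism, and let $c_k$ be the threshold of group $k$ in its position. The groups with $x_k>0$ are obtained on the intervals $[c_k,c_k+x_k)$, which partition $[0,1)$. Hence $\frac12=\int_0^1t\,dt=\sum_k(x_kc_k+x_k^2/2)$, and
\begin{equation}\label{eq:index}
U_\tau(x)=\frac{\beta}{2}+\sum_kx_k\,(v_k-\beta c_k).
\end{equation}
The first term is the value of learning to a student who knows her group in advance. The second is the payoff of a buyer who pays $\beta c_k$ upon admission to group $k$.

\begin{proposition}\label{prop:price}
Suppose that shocks are normal and the mechanism is DA.
\begin{enumerate}
\item A ranking maximizes $U_\tau$ if and only if, at every $t$, it yields a group that maximizes $v_k-\beta P_k$ subject to $P_k\leq t$. In particular, it is optimal to rank the groups by $v_k-\beta P_k$.
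\item For any $F$, all limit equilibria have the same cutoffs, and hence the same payoff for each type.
\end{enumerate}
\end{proposition}

\begin{proof}
Under DA, $c_k=P_k$ in every position. The sum in \eqref{eq:index} is therefore the integral over $t$ of the index of the assigned group. Ranking by the index maximizes the integrand at every $t$, which proves Part 1.

Let $P$ and $P'$ be equilibrium cutoffs, and suppose that $J\equiv\{k:P'_k>P_k\}$ is nonempty. Fix $(\tau,t)$ at which some $k\in J$ is optimal under $P'$. Then $P_k<t$, and every $l\notin J$ with $P_l\leq t$ satisfies
\[
v_l-\beta P_l\leq v_l-\beta P'_l\leq v_k-\beta P'_k<v_k-\beta P_k .
\]
Thus every optimal group at $(\tau,t)$ under $P$ lies in $J$.

Now take $k\in J$ with the smallest $P_k$. A positive mass of students obtain $k$ under $P$, each on an interval that starts at $P_k<\min_{l\in J}P'_l$. So a positive mass obtain a group in $J$ at lottery numbers for which all of $J$ is unattainable under $P'$. Demand for $J$ is strictly larger under $P$, which contradicts market clearing. Exchanging the roles of $P$ and $P'$ gives $P=P'$.
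\end{proof}

The index rule is consistent with strategy-proofness. Suppose that a student falls back on group $l$ when group $k$ rejects her. She attends her chosen school in $l$ with probability $P_k-P_l$, so her search raises its expected value to $v_l+\beta(P_k-P_l)$. The rule says that she lists $k$ above $l$ when an unexamined school in $k$ is better than this examined school in $l$.

Because cutoffs are paid, they screen. Let $V\equiv\int v\cdot x\,d\nu$ be the average prior value of the assigned group. Let $V^*$ be its maximum over all assignments that respect capacities, which a planner who observed $v$ could attain. Prices $\pi\in\mathbb{R}^K$ are \emph{competitive} if some such assignment gives almost every student a group that maximizes $v_k-\pi_k$.

\begin{proposition}\label{prop:walras}
Suppose that shocks are normal, all students have the same $\mu$, and $\max_kv_k-\min_kv_k\leq D$ for every type. Take any limit equilibrium of any mechanism, and let $\pi_k\equiv\beta c_k(1)$.
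\begin{enumerate}
\item Each type's payoff is within $D^2/\beta$ of $\beta/2+\max_k(v_k-\pi_k)$.
\item $V\geq V^*-D^2/\beta$.
\item As $\mu\to0$ with the distribution of $v$ fixed, $\pi$ remains bounded, and each of its limit points is a competitive price vector with lowest price zero.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $o$ be a group that rejects nobody, and let $k$ attain $M(v)\equiv\max_l(v_l-\pi_l)$. Since $\pi_o=0$, we have $\pi_k\leq D$ and $0\leq M(v)-v_o\leq D$. Ranking $k$ first, followed by $o$ if $o\neq k$, yields $k$ with probability at least $1-D/\beta$. Thresholds rise with position, so \eqref{eq:index} shows that an optimal $x$ satisfies
\[
M(v)-\frac{D^2}{\beta}\leq U_\tau(x)-\frac\beta2\leq\sum_lx_l(v_l-\pi_l)\leq M(v).
\]
This proves Part 1.

Let $L(\pi)\equiv\E[\max_l(v_l-\pi_l)]+\lambda\cdot\pi$, which is at least $V^*$ for any prices. Integrating the display gives
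\[
V^*\leq L(\pi)\leq V+D^2/\beta\leq V^*+D^2/\beta,
\]
which proves Part 2. Since $\pi\geq0$ and $\lambda\cdot\pi\leq V-\E[v_o]+D^2/\beta\leq D+D^2/\beta$, prices are bounded. Any limit point $\pi^*$ has $L(\pi^*)=V^*$. An assignment that attains $V^*$ must then give almost every student a maximizer of $v_k-\pi_k^*$.
\end{proof}

If competitive prices are unique up to a constant, it follows that each type's payoff difference between any two mechanisms vanishes as $\mu\to0$.

For an example, take two groups of equal capacity, with $v_1=0$ and $v_2$ uniform on $[0,1]$. Without preference shocks, everybody ranks group 2 first, and DA allocates it at random. With normal shocks, only students with $v_2>\beta P_2$ do so, and market clearing requires $(1-\beta P_2)(1-P_2)=1/2$. As $\beta$ grows, $\beta P_2$ approaches the competitive price $1/2$.

\subsection{The DA mechanism's efficiency loss}

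From now on, shocks have a general distribution and students are \emph{ex-ante identical}: they share one type, with $v_1<\cdots<v_K$. We call the groups tiers. All students receive the same payoff $W$ in a limit equilibrium, and we write $W^D$ and $W^B$ for its value under DA and Boston. With $\lambda(B)\equiv\sum_{k\in B}\lambda_k$, define
\begin{equation}\label{eq:floor}
\underline{W}\equiv\max_{\mathcal{B}}\sum_{B\in\mathcal{B}}\Big[\lambda(B)\min_{k\in B}v_k+G(\lambda(B))\Big],
\end{equation}
where $\mathcal B$ ranges over the partitions of the tiers into blocks of consecutive tiers.

To interpret $\underline W$, suppose that all other students rank tiers by their prior values under DA, so that $P_k=\lambda_1+\cdots+\lambda_{k-1}$. A student can concentrate the probability $\lambda(B)$ on a single school by choosing one from the lowest tier of $B$ and skipping the rest of the block. Her best payoff is $\underline W$.

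\begin{proposition}\label{prop:floor}
Suppose that students are ex-ante identical.
\begin{enumerate}
\item Every limit equilibrium of every mechanism has $W\geq\underline W$.
\item If $\Lambda'''\geq0$ on $[0,1/\mu]$, then every limit equilibrium of DA has $W^D=\underline W$.
\end{enumerate}
\end{proposition}

The quantity $\Lambda'''(y/\mu)$ is the third central moment of the fit with a school found by a search with stakes $y$. The condition thus says that this fit is never negatively skewed. It holds for normal, Gumbel, exponential, logistic, and Laplace shocks, whose cumulants of order three and higher are nonnegative.

Under this condition, other students' learning may lower the DA cutoffs, but competition removes the entire benefit. For the same reason, a small improvement in a tier leaves $W^D$ unchanged unless that tier is the lowest of a block in some optimal partition.

With normal shocks, the cutoffs are explicit. Moreover, the three outcomes that \citet{Lee} associates with DA (homogeneous reports, little learning, and inefficiency) are governed by a single number.

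\begin{corollary}\label{cor:normal}
Suppose that students are ex-ante identical and shocks are normal. The limit cutoffs of DA are $P_1=0$ and
\[
P_{k+1}=\min\Big\{\lambda_1+\cdots+\lambda_k,\;P_k+\frac{v_{k+1}-v_k}{\beta}\Big\}.
\]
Among all limit equilibria of all mechanisms, those of DA minimize net welfare, the gross match payoff, the information acquired, and the dispersion $\int\|x-\lambda\|_2^2\,d\nu$.
\end{corollary}

The comparison can be strict. Take three tiers of equal capacity, $v=(0,1,2)$, and $\beta<3$. Under DA, everybody chooses $x=\lambda$ and receives $1+\beta/6$. If Boston gave the same welfare, its dispersion would also be zero. Two tiers would then be attainable from the second position, and either could be obtained for certain by ranking it first. The better one would yield at least $1+\beta/2$, a contradiction.

\subsection{When the comparison reverses}

For uniform shocks on $[-\frac12,\frac12]$, we have $\Lambda(2z)=\log(\sinh z/z)$ and
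\[
4\Lambda'''(2z)=\frac{\cosh z}{\sinh^3z}-\frac1{z^3}<0\qquad(z>0),
\]
by Lazarevi\'c's inequality $(\sinh z/z)^3>\cosh z$. The distribution in Lee's model therefore violates the condition of Proposition~\ref{prop:floor}. This cannot overturn Boston's advantage with three tiers, but it can with four.

\begin{proposition}\label{prop:reversal}
Suppose that students are ex-ante identical.
\begin{enumerate}
\item If $K\leq3$, then $W^B\geq W^D$ for all limit equilibria of the two mechanisms.
\item If $\Lambda'''<0$ on $(0,1/\mu]$, then there are capacities and values with $K=4$ such that $W^D>W^B$ for all limit equilibria of the two mechanisms.
\end{enumerate}
\end{proposition}

In the construction, tiers 3 and 4 have almost the same quality. Some applicants to tier 4 search tier 2 for a fallback, and they prefer the school they find to an unexamined school in tier 3. When they narrowly miss tier 4, they pass over tier 3, which lowers its cutoff for everybody. DA lets the other applicants to tier 4 fall back on tier 3. This widens the gap between the two cutoffs and enlarges the benefit. We make no claim that the resulting welfare difference is large.

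\begin{corollary}\label{cor:cumulant}
Fix the distribution of shocks. For all sufficiently large $\mu$, the following are equivalent:
\begin{enumerate}
\item $W^B\geq W^D$ for all limit equilibria of all markets with ex-ante identical students and cost $\mu$;
\item the shocks are normal, or their first nonzero cumulant of order at least three is positive.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $\Lambda$ is analytic near zero, and its derivatives there are the cumulants. If those of order at least three all vanish, the shocks are normal. Otherwise, for large $\mu$, $\Lambda'''$ has the sign of the first nonzero one throughout $(0,1/\mu]$. Apply Propositions~\ref{prop:floor} and~\ref{prop:reversal}.
\end{proof}

\section{Conclusion}

A student who must learn before the lottery is drawn bears a cost of applying to selective schools, even under a strategy-proof mechanism. In our many-school limit with normal shocks, this cost is linear in the cutoff. It sorts students with different priors by preference intensity, as a price would. For ex-ante identical students, it holds DA to the lowest welfare of any deduction mechanism, and the same is true whenever $\Lambda'''\geq0$ on $[0,1/\mu]$. Without that condition, the ranking of Boston and DA in three-tier markets need not extend to larger ones.

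\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:limit}}

Let $y(\ell)$ be the probability vector over \emph{schools} generated by the list $\ell$, and let $k(j)$ be the group of school $j$. Define
\[
\tilde U_\tau(y)\equiv\sum_j\big[v_{k(j)}y_j+G(y_j)\big],\qquad U^*_\tau(P)\equiv\max_\rho U_\tau(x(\rho,P)).
\]

\subsubsection{Existence}

The unconditional list distributions of optimal strategies are the maximizers $\overline m$ of
\[
\E\log\sum_\ell\overline m(\ell)\,e^{y(\ell)\cdot u/\mu}
\]
\citep{MM}. This objective is concave in $\overline m$ and continuous in $(\overline m,P,\tau)$. By concavity, some maximizers are invariant to relabeling schools within groups. We use only these, so that the schools of a group have equal demand.

Let $\bar Q\equiv d_{KN}+1$. For $Q\in[0,\bar Q]^K$, set $P_k=Q_k-\min_lQ_l-d_{KN}$. Integrating the maximizers over types gives a set $Z(Q)\subset[-1,1]^K$ of excess demands for groups. The correspondence $Z$ has nonempty convex values and a closed graph, and each of its vectors sums to zero.

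Map $(Q,z)$ to the pairs consisting of the projection of $Q+z$ onto $[0,\bar Q]^K$ and an element of $Z(Q)$. Kakutani's theorem gives a fixed point. If $z_k>0$ there, then $z_l<0$ for some $l$, so $Q_k=\bar Q$ and $Q_l=0$. But then $P_k=1$ and group $k$ has no demand. Hence $z=0$.

\subsubsection{Convergence}

\begin{claim}\label{cl:lower}
Every type can obtain at least $U^*_\tau(P)-\epsilon_N$, where $\epsilon_N\to0$ does not depend on $(\tau,P)$.
\end{claim}

\begin{proof}
Fix an optimal $\rho$, and let $x=x(\rho,P)$. Independently for each group $k$, select a school $J_k$ in the group with probability proportional to $e^{x_k\theta_j/\mu}$. List the selected schools in the order $\rho$, followed by the others in a fixed order. Each $J_k$ is unconditionally uniform, so $I(\theta;\ell)=\sum_k\E\log(N\Pr[J_k\mid\theta])$. The payoff is therefore
\[
\sum_k\big[v_kx_k+\mu\Lambda_N(x_k/\mu)\big],\qquad\text{where }\Lambda_N(z)\equiv\E\log\Big(\frac1N\sum_{j=1}^Ne^{z\theta_j}\Big).
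\]
Jensen's inequality gives $0\leq\Lambda_N\leq\Lambda$. The variable $\log(\frac1N\sum_je^{z\theta_j})-\frac zN\sum_j\theta_j$ is nonnegative, has mean $\Lambda_N(z)$, and converges to $\Lambda(z)$ almost surely. Fatou's lemma gives $\Lambda_N(z)\to\Lambda(z)$. Each $\Lambda_N$ is convex, nonnegative, and zero at the origin, so it is nondecreasing for $z\geq0$. As $\Lambda$ is continuous, convergence is uniform on $[0,1/\min\mu]$.
\end{proof}

\begin{claim}\label{cl:upper}
Every strategy yields at most $\E[\tilde U_\tau(y(\ell))]$.
\end{claim}

\begin{proof}
Mutual information is the expected relative entropy of the posterior with respect to the prior. By the Gibbs variational inequality, $\E[y(\ell)\cdot u\mid\ell]$ minus $\mu$ times this relative entropy is at most $\mu\log\E[e^{y\cdot u/\mu}]$, evaluated under the prior at $y=y(\ell)$. By independence, the last expression is $\tilde U_\tau(y(\ell))$.
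\end{proof}

\begin{claim}\label{cl:round}
There is $\gamma>0$, independent of $(N,P,\tau)$, with the following property. For every list $\ell$, there are a ranking $\rho$ and a vector $\tilde x$ that places $x_k(\rho,P)$ on one school of each group $k$, such that
\[
U_\tau(x(\rho,P))\geq\tilde U_\tau(y(\ell))+\gamma\|\tilde x-y(\ell)\|_1^2 .
\]
\end{claim}

\begin{proof}
Write $y=y(\ell)$. Let $j_k$ maximize $y_j$ within group $k$. Apply Lemma~\ref{lem:prune} with singleton blocks and $w_k=v_k+G'(y_{j_k})$, and let $\tilde x$ place the resulting $x_k$ on $j_k$. Then
\[
\nabla\tilde U_\tau(y)\cdot\tilde x=w\cdot x\geq\sum_jw_{k(j)}y_j\geq\nabla\tilde U_\tau(y)\cdot y .
\]
By compactness, $G''\geq g$ on $[0,1]$ for some $g>0$ common to all types. Hence $U_\tau(x)=\tilde U_\tau(\tilde x)\geq\tilde U_\tau(y)+\frac g2\|\tilde x-y\|_2^2$. Both vectors sum to one, and $\tilde x$ has at most $K$ nonzero entries, so
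\[
\|\tilde x-y\|_1=2\sum_j(\tilde x_j-y_j)^+\leq2\sqrt K\,\|\tilde x-y\|_2 .
\]
Take $\gamma=g/(8K)$.
\end{proof}

In an equilibrium with cutoffs $P^N$, attach to each $(\tau,\ell)$ the ranking from Claim~\ref{cl:round}, and let $\nu^N$ be the distribution of $(\tau,\rho)$. The three claims place each type's payoff in $[U^*_\tau(P^N)-\epsilon_N,\,U^*_\tau(P^N)]$, and they imply
\begin{equation}\label{eq:slack}
\E\big[U^*_\tau(P^N)-U_\tau(x(\rho,P^N))\big]+\gamma\,\E\|\tilde x-y(\ell)\|_1^2\leq\epsilon_N .
\end{equation}
Pass to a subsequence along which the truncated cutoffs converge to $P$ and $\nu^N$ converges weakly to $\nu$. The first term of \eqref{eq:slack} shows that $\nu$-almost every ranking is optimal at $P$. The second shows that the actual group assignment probabilities have the same limit distribution, jointly with types, as $x(\rho,P^N)$. In particular, $\int x\,d\nu=\lambda$, so $(P,\nu)$ is a limit equilibrium.

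Finally, let $W_N$ and $C_N$ be aggregate welfare and the aggregate information cost. For $s$ near one, let $\Psi(s)\equiv\int U_{(v,s\mu)}(x)\,d\nu$. Apply Claim~\ref{cl:upper} to the equilibrium strategies with $s\mu$ in place of $\mu$. Since $\tilde U$ is Lipschitz in $\|\cdot\|_1$ uniformly in $N$, \eqref{eq:slack} gives
\[
W_N-(s-1)C_N\leq\Psi(s)+o(1).
\]
Also $W_N\to\Psi(1)$. Letting $s$ approach one from each side yields $C_N\to-\Psi'(1)=\int\sum_k\kappa(x_k)\,d\nu$. \qed

\subsection{Proof of Proposition \ref{prop:floor}}

\subsubsection{The lower bound}

Fix a limit equilibrium and a partition $\mathcal B$. Let $w_B\equiv\min_{k\in B}v_k+G'(\lambda(B))$. By market clearing, some ranking in use gives an expected $w$ of at least $\sum_Bw_B\lambda(B)$. Lemma~\ref{lem:prune}, with $N=1$, gives a ranking that does at least as well and whose vector $x$ is supported on the tiers $k_B$. Apply \eqref{eq:tangent} with $y_{k_B}=\lambda(B)$ and all other entries zero:
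\[
W\geq U(x)\geq\sum_B\big[w_B\lambda(B)-\kappa(\lambda(B))\big]=\sum_B\Big[\lambda(B)\min_{k\in B}v_k+G(\lambda(B))\Big].
\]

\subsubsection{The DA mechanism attains the bound}

\begin{claim}\label{cl:order}
For any distribution of shocks, every limit equilibrium of DA has $0=P_1<\cdots<P_K<1$.
\end{claim}

\begin{proof}
Every tier has positive demand, so all cutoffs are below one. Suppose that $k>l$ and $P_k\leq P_l$, and take an optimal $x$ with $x_l>0$. Form $y$ from $x$ by exchanging entries $k$ and $l$ if necessary, so that $y_k\geq y_l$. Rank the tiers by $w_i\equiv v_i+G'(y_i)$, and let $x'$ be the resulting vector.

At any $t$ where the original ranking yields tier $i$, the new one yields a value of $w$ of at least $v_i+G'(x_i)$. The inequality is strict when $i=l$, because $k$ is then attainable. Since $\sum_i\kappa(y_i)=\sum_i\kappa(x_i)$, \eqref{eq:tangent} gives $U(x')>U(x)$, a contradiction.
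\end{proof}

A student's choice under DA is thus a \emph{chain}: a set of tiers that contains tier 1. She obtains each member from its cutoff up to the cutoff of the next member, or up to one if it is the highest. Call these intervals the \emph{links} of the chain. Write $v(a)$ for the value of the tier with cutoff $a$. Her payoff is the sum, over the links $[a,b)$, of
\[
f(a,b)\equiv(b-a)v(a)+G(b-a).
\]
Call a link \emph{optimal} if it belongs to some optimal chain.

\begin{claim}\label{cl:uncross}
Suppose that $\Lambda'''\geq0$ on $[0,1/\mu]$. If $[a,b)$ and $[a',b')$ are optimal links with $a<a'<b<b'$, then $[a,b')$ is an optimal link.
\end{claim}

\begin{proof}
Let $h=a'-a$ and
\begin{align*}
R(y)&\equiv f(a,a'+y)-f(a,a')-f(a',a'+y)\\
&=G(h+y)-G(h)-G(y)-y\,[v(a')-v(a)].
\end{align*}
The function $R$ is convex because $G''$ is nondecreasing, and $R(0)=0$. Splitting $[a,b)$ at $a'$ is not profitable, so $R(b-a')\geq0$. It follows that $R(b'-a')\geq R(b-a')$.

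Take optimal chains containing the two links, and form two new chains. One follows the first chain up to $a$, uses $[a,b')$, and then follows the second. The other follows the second up to $a'$, uses $[a',b)$, and then follows the first. Their payoffs sum to $2W^D+R(b'-a')-R(b-a')\geq2W^D$. Both are therefore optimal.
\end{proof}

By Claim~\ref{cl:uncross}, the optimal links that are maximal under inclusion are disjoint. They partition $[0,1)$, and every optimal chain refines this partition. A chain can be changed within one maximal link without affecting its other links. Hence the part of any optimal chain within a maximal link $[a,b)$ is worth exactly $f(a,b)$, and $W^D$ is the sum of $f$ over the maximal links.

Let $B$ be the block of tiers whose cutoffs lie in a maximal link $[a,b)$. Every student obtains a tier in $B$ exactly when $t\in[a,b)$. Market clearing gives $b-a=\lambda(B)$, and $v(a)=\min_{k\in B}v_k$. Thus $W^D$ is one of the sums in \eqref{eq:floor}, and $W^D\leq\underline W$. \qed

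\subsection{Proof of Corollary \ref{cor:normal}}

Cutoffs increase by Claim~\ref{cl:order}, and every tier has positive demand. By Proposition~\ref{prop:price}, the index $v_k-\beta P_k$ is therefore nondecreasing in $k$. That is, $P_{k+1}\leq P_k+(v_{k+1}-v_k)/\beta$.

All students with $t<P_{k+1}$ attend tiers $1,\dots,k$, so $P_{k+1}\leq\lambda_1+\cdots+\lambda_k$. If the index rises strictly from $k$ to $k+1$, then no other students attend these tiers, and this bound holds with equality. This proves the recursion.

In any mechanism, let $A\equiv\int\|x\|_2^2\,d\nu$. Net welfare is $\lambda\cdot v+\beta A/2$, the information cost is $\beta A/2$, the gross match payoff is $\lambda\cdot v+\beta A$, and the dispersion is $A-\|\lambda\|_2^2$. By Proposition~\ref{prop:floor}, DA minimizes $A$. \qed

\subsection{Proof of Proposition \ref{prop:reversal}}

\subsubsection{At most three tiers}

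By Proposition~\ref{prop:floor}, we may assume that $W^D>\underline W$. Then the chain $\{1\}$ is not optimal under DA. Nor can everybody use the full chain, since this would give $x=\lambda$ and the value of the finest partition. This settles $K=2$.

Let $K=3$. If nobody used $\{1,3\}$, then $P_2=\lambda_1$ and some students would use $\{1,2\}$, which would have the value of the partition $\{1\},\{2,3\}$. If nobody used $\{1,2\}$, then $P_3=1-\lambda_3$ and some students would use $\{1,3\}$, which would have the value of the partition $\{1,2\},\{3\}$. So both chains are optimal. Every chain other than $\{1\}$ has $x_2/(1-P_2)+x_3/(1-P_3)\geq1$, and hence
\begin{equation}\label{eq:three}
\frac{\lambda_2}{1-P_2}+\frac{\lambda_3}{1-P_3}\geq1 .
\end{equation}

For $k=2,3$, let $H_k(c)\equiv(1-c)v_k+cv_1+G(1-c)+G(c)$. This function is convex, and $H_k(P_k)=W^D>H_k(1)$. Thus $H_k(c)\geq W^D$ for $c\leq P_k$.

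Let $c_k$ be the first-position threshold of tier $k$ in a Boston equilibrium. Ranking $k$ first, with a tier that rejects nobody as the fallback, gives $W^B\geq H_k(c_k)$. If $W^B<W^D$, then $c_k>P_k>0$ for $k=2,3$. Both tiers are then attainable only from the first position, so $\lambda_2/(1-c_2)+\lambda_3/(1-c_3)\leq1$. This contradicts \eqref{eq:three}.

\subsubsection{A four-tier market}

Now $G'$ is strictly concave on $[0,1]$. For $a,y\geq0$ with $a+y\leq1$, define
\[
\phi(a,y)\equiv\frac{G(a+y)-G(a)-G(y)}{y}=\frac1y\int_0^y\big[G'(a+z)-G'(z)\big]dz,
\]
with $\phi(a,0)\equiv G'(a)$. This function is continuous. For $a>0$, the integrand is positive and strictly decreasing in $z$, so $\phi$ is strictly decreasing in $y$.

Let $\alpha\equiv G'(\frac12)$. For $a\in(0,\frac12)$, set $v_1=0$ and $v_2=\phi(a,\frac12-a)$. Then $\alpha-G'(\frac12-a)<v_2<G'(a)<\alpha$, so we can choose $\bar v$ with
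\begin{equation}\label{eq:vbar}
\alpha<\bar v<v_2+G'(\tfrac12-a).
\end{equation}
We have $G(1)-2G(\frac12)=\frac12\phi(\frac12,\frac12)<\alpha/2$, and $v_2\to0$ as $a\to0$. We can therefore fix $a$ small enough that
\begin{equation}\label{eq:W0}
W_0\equiv\bar v/2+2G(\tfrac12)>v_2+G(1).
\end{equation}
Choose $\eta\in(\frac{\alpha}{2\bar v},\frac12)$, and complete the market by
\[
v_3=\bar v,\quad v_4=\bar v+\varepsilon,\qquad
\lambda_2=\eta(\tfrac12-a),\quad\lambda_1=\tfrac12-\lambda_2,\quad\lambda_3=\lambda_4=\tfrac14 .
\]
We show that, along any sequence of limit equilibria with $\varepsilon\downarrow0$,
\begin{equation}\label{eq:goal}
W^B=W_0+\frac\varepsilon4+o(\varepsilon)\qquad\text{and}\qquad W^D\geq W_0+\frac{\eta\bar v}{2\alpha}\,\varepsilon-o(\varepsilon).
\end{equation}
Since $\eta\bar v/(2\alpha)>1/4$, every sufficiently small $\varepsilon$ then proves Part 2.

The partition $\{1,2\},\{3,4\}$ gives $W\geq W_0$ in both mechanisms. A vector supported on tiers 1 and 2 is worth at most $v_2+G(1)$. By \eqref{eq:W0}, every student therefore obtains tier 3 or tier 4 with positive probability.

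Suppose that a student covers the lottery numbers $[0,t)$ with the two low tiers, whose thresholds are $0$ and $b$. If $b<t$, her gain from including tier 2 is $(t-b)S(b,t)$, where
\[
S(b,t)\equiv v_2-\phi(b,t-b).
\]
Her best payoff from these numbers is $C(t)\equiv G(t)+(t-b)\max\{0,S(b,t)\}$ if $t>b$, and $C(t)\equiv G(t)$ otherwise. Define
\[
\Phi(t)\equiv(1-t)\bar v+G(1-t)+C(t),\qquad H(t)\equiv(1-t)\bar v+G(1-t)+G(t).
\]
The function $H$ is convex, with $H(\frac12)=W_0$ and $H'(\frac12)=-\bar v$.

\begin{claim}\label{cl:sign}
Consider a sequence with $b<t$ and $t\to\frac12$. If $S(b,t)\geq0$ throughout, then $\limsup b\leq a$. If $S(b,t)\leq0$ throughout, then $\liminf b\geq a$.
\end{claim}

\begin{proof}
The function $(\frac12-b)S(b,\frac12)=G(b)+(\frac12-b)v_2+G(\frac12-b)-G(\frac12)$ is strictly convex in $b$ and vanishes at $a$ and $\frac12$. Also $S(\frac12,\frac12)=v_2-\alpha<0$. So $S(\cdot,\frac12)$ is positive on $[0,a)$ and negative on $(a,\frac12]$. The claim follows by continuity.
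\end{proof}

\begin{claim}\label{cl:gap}
If $W\geq W_0$, $t<t'$, $\Phi(t)\leq W$, and $\Phi(t')\geq W-\varepsilon$, then $t'-t=O(\varepsilon)$, uniformly in $b$.
\end{claim}

\begin{proof}
The function $C$ equals $G$ on $[0,b]$. On $[b,1]$, it is the maximum of $G$ and the convex function $G(b)+(t-b)v_2+G(t-b)$, which agree at $b$. So $C$ and $\Phi$ are convex. Since $\Phi(1)\leq v_2+G(1)$, for small $\varepsilon$ we have $t'<1$ and
\[
\frac{\varepsilon}{t'-t}\geq\frac{\Phi(t)-\Phi(t')}{t'-t}\geq\frac{\Phi(t')-\Phi(1)}{1-t'}\geq W_0-\varepsilon-v_2-G(1).
\]
The last expression is bounded away from zero by \eqref{eq:W0}.
\end{proof}

\subsubsection{Welfare under the Boston mechanism}

For small $\varepsilon$, superadditivity gives $W^B\leq\lambda\cdot v+G(1)<\bar v+G(1)$. So neither top tier can be obtained for certain, and their first-position thresholds $c_3$ and $c_4$ are positive. These tiers are attainable only from the first position, and every student ranks one of them first. Hence
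\begin{equation}\label{eq:harmonic}
\frac{1}{4(1-c_3)}+\frac{1}{4(1-c_4)}=1 .
\end{equation}

Let $b$ be the second-position threshold of tier 2. If $b=0$, every rejected student would take tier 2, and tier 1 would be empty. So $b>0$, tier 2 is unattainable from later positions, and tier 1 is the tier that rejects nobody. It follows that
\[
W^B=\Phi(c_3)=\Phi(c_4)+(1-c_4)\varepsilon .
\]
Claim~\ref{cl:gap} gives $|c_3-c_4|=O(\varepsilon)$. By \eqref{eq:harmonic}, both thresholds are $\frac12+O(\varepsilon)$, and $c_3+c_4=1+O(\varepsilon^2)$.

Suppose that $C(c_k)>G(c_k)$ along a subsequence, for $k=3$ or $k=4$. Then all applicants to tier $k$, whose mass tends to $\frac12$, rank tier 2 second. By Claim~\ref{cl:sign}, demand for tier 2 is at least $\frac12(\frac12-a)-o(1)$, which exceeds $\lambda_2$. Thus $\Phi(c_k)=H(c_k)$ for both tiers when $\varepsilon$ is small, and
\[
W^B=\tfrac12\big[H(c_3)+H(c_4)+(1-c_4)\varepsilon\big]=W_0+\frac\varepsilon4+O(\varepsilon^2).
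\]

\subsubsection{Welfare under the DA mechanism}

Cutoffs increase strictly by Claim~\ref{cl:order}. Let $b=P_2$ and $\delta=P_4-P_3$, and let $q$ be the mass of students whose chain omits tier 3. All of them include tier 4. Market clearing for the top two tiers gives
\begin{equation}\label{eq:P3}
P_3=\tfrac12-q\delta .
\end{equation}

Adding tier 4 to a chain whose highest member is tier 3 changes the payoff by
\[
(1-P_4)\big[\varepsilon-\phi(\delta,1-P_4)\big].
\]
Some optimal chain contains tier 4. If it also contains tier 3, then $\varepsilon\geq\phi(\delta,1-P_4)\geq\delta\min_{[0,1]} G''$. If it does not, then $\Phi(P_4)\geq W^D-\varepsilon$ and $\Phi(P_3)\leq W^D$, so Claim~\ref{cl:gap} applies. In either case $\delta=O(\varepsilon)$, and $P_3,P_4\to\frac12$.

The mass of students who include tier 4 is $\lambda_4/(1-P_4)\to\frac12$. So some optimal chain has tier 3 as its highest member, and
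\begin{equation}\label{eq:delta}
\varepsilon\leq\phi(\delta,1-P_4)\leq\frac{\delta\,G'(1-P_3)}{1-P_4}=\delta\,(2\alpha+o(1)).
\end{equation}

We next show that $S(P_2,P_3)<0$ for small $\varepsilon$. Suppose instead that $S(P_2,P_3)\geq0$ along a subsequence, so that $\limsup P_2\leq a$. Compare the four chains that contain tier 4.
\begin{itemize}
\item The chain $\{1,2,3,4\}$ is at least as good as $\{1,3,4\}$, because $S(P_2,P_3)\geq0$.
\item The chain $\{1,2,4\}$ is strictly better than $\{1,4\}$, because $S(P_2,P_4)>S(P_2,P_3)$.
\item The payoff of $\{1,2,4\}$ exceeds that of $\{1,2,3,4\}$ by at least
\[
\delta\big[v_2+G'(P_3-P_2)-\bar v-G(\delta)/\delta\big],
\]
which is eventually positive by \eqref{eq:vbar}.
\end{itemize}
Thus everybody who includes tier 4 uses $\{1,2,4\}$. Demand for tier 2 is again at least $\frac12(\frac12-a)-o(1)$, which exceeds $\lambda_2$, a contradiction.

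Since $S(P_2,P_3)<0$, no optimal chain contains both tiers 2 and 3, and Claim~\ref{cl:sign} gives $\liminf P_2\geq a$. Therefore $\lambda_2\leq q(P_4-P_2)$, and so $q\geq\eta-o(1)$. The chain $\{1,3\}$ is always available. By the convexity of $H$, \eqref{eq:P3}, and \eqref{eq:delta},
\[
W^D\geq H(P_3)\geq W_0+\bar v\,q\delta\geq W_0+\frac{\eta\bar v}{2\alpha}\,\varepsilon-o(\varepsilon).
\]
This establishes \eqref{eq:goal}. \qed

\end{document}
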